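# Optimal Earth Mover's Privacy for Text Documents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a bag-of-words can be released when both privacy and utility are measured by the Earth Mover's distance. Fernandes, Dras and McIver introduced this form of privacy and achieved it by perturbing each word separately. At a fixed privacy level, every mechanism of that kind fails on long documents. We give a polynomial-time mechanism, for an arbitrary finite metric vocabulary, which is private across documents of all lengths and whose error is optimal up to an absolute constant. Optimality holds in the worst case, over documents with $k$ distinct words for every $k\ge2$ at once, and in a neighbourhood of each individual document. The cost of privacy turns out to depend on the number of "topics" in a document rather than on its length. The main tool is a private selection procedure driven by a Poisson process.

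## 1 Introduction

A writer who wishes to stay anonymous needs to release what a text is about without releasing the choices of words that identify them. Fernandes, Dras and McIver [9] made this precise. They represent a document as a bag-of-words and compare documents by the Earth Mover's distance $W$. They then ask that the output probabilities for two documents differ by a factor of at most $e^{\alpha W}$.

Their mechanism adds Laplace noise to the $n$-dimensional embedding of each word. Its guarantee applies to documents of one common length $N$, and each word is displaced by $nN/\alpha$ on average. Thus the longer the document, the less of it survives. This leaves open the basic question about their definition:

> Given a vocabulary, a privacy level and a document, how much of the document's meaning can be preserved, and can an efficient mechanism preserve that much?

The best general result we know of is by Boedihardjo, Strohmer and Vershynin [3]. They express the worst-case error through packing numbers of the space of all documents, and evaluate it for distributions on a cube. They do not address computation, and in high dimension their worst-case error is close to the diameter of the vocabulary.

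We answer the question up to an absolute constant, for every vocabulary. Our mechanism has the following properties.

- **Privacy:** It satisfies Earth Mover's privacy for every pair of documents, whatever their lengths.
- **Utility:** If its error on a document is $R$, then every mechanism with the same privacy has error $\Omega(R)$ on some document within distance $R$ of that one. Moreover, on documents close to having $k$ distinct words it competes with the best mechanism designed for $k$-word documents, without being told $k$.

In §2 we give definitions and state the main theorem. In §3 we describe the geometric obstruction to accuracy, and in §4 we develop two private procedures. In §5 we combine them into a mechanism which keeps improving its output until it meets that obstruction. In §6 we draw consequences for text.

Throughout, $O$, $\Omega$ and $\asymp$ hide absolute constants only. For a measure $\mu$ we write $|\mu|$ for its mass and $\mu(f)$ for $\sum_x\mu(x)f(x)$. We fix
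$$\eta:=10^{-4},\qquad A:=\eta^{-3}.$$

## 2 Documents, topics and Earth Mover's privacy

A *vocabulary* is a finite metric space $(X,d)$ with at least two words. We write $D$ for its diameter and $\delta$ for its least non-zero distance.

**Definition 1.** A *document* is a probability distribution on $X$. We write $\mathcal P$ for the set of documents, and $\mathcal P_k$ for those supported on at most $k$ words. The *Earth Mover's distance* $W(\mu,\nu)$ is the least value of $\mathbb E\,d(x,y)$ over couplings of $x\sim\mu$ and $y\sim\nu$.

A bag is identified with its word frequencies. By Kantorovich–Rubinstein duality, $W(\mu,\nu)$ is also the largest value of $\mu(f)-\nu(f)$ over 1-Lipschitz $f$. For non-empty $S\subseteq X$ we put
$$c(\mu,S):=\sum_x\mu(x)\,d(x,S),\qquad q_k(\mu):=\min_{\pi\in\mathcal P_k}W(\mu,\pi).$$
Here $c(\mu,S)$ is the distance from $\mu$ to the documents supported on $S$. We think of $q_k(\mu)$ as the loss incurred by summarising $\mu$ in $k$ topics.

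**Definition 2 (Earth Mover's privacy [9]).** A mechanism $K$ is *$\alpha$-private* on $\mathcal C\subseteq\mathcal P$ if, for all $\mu,\mu'\in\mathcal C$ and all measurable sets $Z$ of outputs,
$$K(\mu)(Z)\le e^{\alpha W(\mu,\mu')}K(\mu')(Z).$$
When its outputs are documents, its *error* at $\mu$ is $\mathbb E_{\nu\sim K(\mu)}W(\mu,\nu)$. We write $\mathrm{Opt}(\mathcal C)$ for the infimum, over mechanisms $\alpha$-private on $\mathcal C$, of the worst error on $\mathcal C$, with $\mathrm{Opt}(\emptyset)=0$.

As usual, privacy survives post-processing, and privacy parameters add under adaptive composition. The mechanisms competing in $\mathrm{Opt}(\mathcal C)$ may be tailored to $\mathcal C$ and may take unlimited time.

**Theorem 1.** There is an absolute constant $C$ with the following property. For every vocabulary and every $\alpha>0$, Algorithm 3 is $\alpha$-private on $\mathcal P$ and runs in expected time polynomial in $|X|$, $\alpha D$ and $\log(D/\delta)$. For every $\mu\in\mathcal P$ and $k\ge1$, its error $\mathrm{err}(\mu)$ satisfies the following.

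**(a)** Either $\mathrm{err}(\mu)\le Cq_k(\mu)$, or
$$\mathrm{err}(\mu)\le C\cdot\mathrm{Opt}\big(\{\mu'\in\mathcal P_{2k}: W(\mu,\mu')\le \mathrm{err}(\mu)\}\big).$$

**(b)** If $k\ge2$, then $\mathrm{err}(\mu)\le C\,\big(q_k(\mu)+\mathrm{Opt}(\mathcal P_k)\big)$.

**(c)** If $X$ has doubling dimension at most $n$, where $n\ge1$, then
$$\mathrm{err}(\mu)\le C\Big(q_k(\mu)+\frac k\alpha\min\big\{\ln(1+|X|/k),\ n+\ln\ln(\alpha D+16)\big\}\Big).$$

Doubling dimension at most $n$ means that each ball is covered by $2^n$ balls of half the radius. Subsets of $\mathbb R^n$ have doubling dimension $O(n)$. Time is counted in real arithmetic operations and samples from standard one-dimensional distributions.

Taking $k=|X|$ in (a) gives the local optimality described in §1. A neighbourhood is needed in any such statement, because the mechanism that always outputs $\mu$ is private and has no error at $\mu$.

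### 2.1 Word-by-word mechanisms

No choice of word-level noise can achieve Thm. 1.

**Proposition 1.** Let $K^\star$ apply a mechanism $K$ independently to each word of a bag. Suppose $K^\star$ is $\alpha$-private on bags of size $N\ge4(\alpha D)^2$. Then, after any post-processing, its error is at least $D/4$ on some bag consisting of one repeated word.

*Proof.* Take $d(x,y)=D$, and consider $N$ copies of $x$ and $N$ copies of $y$. The event that all outputs lie in $Z$ gives $K(x)(Z)\le e^{\epsilon}K(y)(Z)$, and symmetrically, where $\epsilon=\alpha D/N\le1$. The Kullback–Leibler divergence between $K(x)$ and $K(y)$ is therefore at most $\epsilon(e^\epsilon-1)\le2\epsilon^2$. By Pinsker's inequality the two final outputs are within $\epsilon\sqrt N\le1/2$ in total variation. The distances from any output to the two inputs sum to at least $D$, so the two errors sum to at least $D/2$. ∎

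On these same bags Thm. 1 gives error $O(\ln|X|/\alpha)$, for every $N$.

## 3 Lower bounds from fans

A document is hard to release when several portions of it can each be moved to many distinguishable places.

**Definition 3.** An *$\alpha$-fan* at $\pi\in\mathcal P$ has a *weight* $\theta>0$ and *blades* $(G_1,\pi_1),\dots,(G_m,\pi_m)$. The $G_i\subseteq X$ are non-empty and disjoint, and the $\pi_i$ are non-negative measures with $\sum_i\pi_i\le\pi$. We require radii $\rho_v>0$ such that:

- (F1) $d(u,v)\ge\rho_u+\rho_v$ for distinct $u,v\in\bigcup_iG_i$;
- (F2) $\rho_v\le d(x,v)\le A\rho_v$ for $v\in G_i$ and $x\in\operatorname{supp}\pi_i$;
- (F3) $\theta\le|\pi_i|\rho_v$ for $v\in G_i$;
- (F4) $\alpha\theta\le\ln(1+|G_i|)$ for every $i$.

We write $H_k(\pi,\alpha)$ for the supremum of $m\theta$ over such fans with $m\le k$.

Multiplying the weight of a $\beta$-fan by $\beta/\alpha$ shows that
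$$H_k(\pi,\beta)\le(\alpha/\beta)\,H_k(\pi,\alpha)\qquad\text{for }\beta\le\alpha.\tag{1}$$

**Lemma 1.** Take an $\alpha$-fan at $\pi$ with $m$ blades and weight $\theta$, a document $\omega$, and $0<s\le1/(4A)$. There is a finite class $\mathcal C$ with $\mathrm{Opt}(\mathcal C)\ge sm\theta/7$. Each of its members lies within $s\,(W(\omega,\pi)+Am\theta)$ of $\omega$, and has at most $m$ words outside $\operatorname{supp}\omega\cup\operatorname{supp}\pi$.

*Proof.* For $g\in\prod_i(G_i\cup\{0\})$ form $\pi^g$ from $\pi$ as follows. Whenever $g_i=v\ne0$, move the fraction $\theta/(|\pi_i|\rho_v)$ of $\pi_i$ to $v$. This is possible by (F3), and each move costs at most $A\theta$ by (F2). Let $\mathcal C$ consist of the documents $\mu_g:=(1-s)\omega+s\pi^g$. The claims about distance and support follow.

Put $\phi_v:=(\rho_v-d(v,\cdot))_+$ and $\ell_i(\mu,\nu):=\sum_{v\in G_i}|\mu(\phi_v)-\nu(\phi_v)|$. By (F1) the $\phi_v$ have disjoint supports. Also $\phi_u(x)+\phi_v(y)\le d(x,y)$ whenever $u\ne v$ and both terms are positive. Hence every signed sum $\sum_v\pm\phi_v$ is 1-Lipschitz, and $\sum_i\ell_i\le W$.

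Fix $i$ and all coordinates of $g$ other than $g_i$. The resulting $n_i:=1+|G_i|$ documents are pairwise within $2sA\theta\le\theta/2$ in $W$. They are pairwise at least $s\theta$ apart in $\ell_i$, because each $\phi_v$ with $v\in G_i$ vanishes on $\operatorname{supp}\pi_i$ and on $G_i\setminus\{v\}$. So the sets $Z_g:=\{\nu:\ell_i(\mu_g,\nu)<s\theta/2\}$ are disjoint. For any $\alpha$-private $K$, comparison with one of these documents gives
$$\sum_{g_i}K(\mu_g)(Z_g)\le e^{\alpha\theta/2}\le\sqrt{n_i}.$$
Averaged over $g$, the expected $\ell_i$-error is therefore at least $(s\theta/2)(1-2^{-1/2})>s\theta/7$. Now sum over $i$. ∎

We shall need two simple examples.

**Lemma 2.**

(i) Every document $\pi$ has $H_1(\pi,\alpha)\ge\min(D,1/\alpha)/4$.

(ii) Let $\sigma$ have $m\ge2$ atoms, and let $r_x$ be the distance from atom $x$ to the nearest other atom. If $0<\tau\le1/\alpha$ and $\sigma(x)r_x\ge\tau$ for every atom, then $H_m(\sigma,\alpha)\ge m\tau/4$.

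*Proof.* (i) Take two words at distance $D$. For one of them, say $v$, the open ball of radius $\rho_v:=D/2$ has mass at most $1/2$. Use $G_1=\{v\}$, and let $\pi_1$ be the part of $\pi$ outside this ball.

(ii) Choose a nearest neighbour for each atom. For each atom $x_0$, list the atoms $x_1,x_2,\dots$ which chose $x_0$, in non-decreasing order of $r$. For $j\ge1$ we have $r_{x_{j-1}}\le r_{x_j}\le d(x_{j-1},x_j)\le2r_{x_j}$. Form a blade from $\{x_j\}$, with radius $r_{x_j}/2$, and half the mass at $x_{j-1}$. Each atom is the target of one blade and supplies at most two. This is a fan of weight $\tau/4$. ∎

## 4 Private selection and the Earth Mover's metric

Our mechanism must find the regions of the vocabulary where the document has substantial mass. There may be many overlapping regions to test, and many successes, so we cannot afford to pay for each one. The following procedure pays once.

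> **Algorithm 1: Poisson selection**
>
> **Require:** document $\mu$. The other inputs are public: $\beta>0$, an ordered finite set $U$, and for each $u\in U$ a 1-Lipschitz function $\psi_u:X\to[0,D]$ and a number $\lambda(u)\in[0,1]$.
>
> 1. Draw a Poisson process on $X\times(0,D)$ with intensity $\beta\,\mu(dx)\,dh$.
> 2. Let $Z_u$ be the number of its points $(x,h)$ with $h<\psi_u(x)$.
> 3. Using independent coins, let each $u$ *pass* with probability $\min(1,\lambda(u)2^{Z_u})$, and otherwise *fail*.
> 4. Start with $Q=\emptyset$ and scan $U$. Add $u$ if it passes and $\operatorname{supp}\psi_u$ is disjoint from $\operatorname{supp}\psi_v$ for every $v$ already in $Q$.
> 5. **Return** $Q$.

**Theorem 2.** Algorithm 1 is $3\beta$-private on $\mathcal P$. Moreover
$$\Pr(u\text{ fails})\le\frac{e^{-\beta\mu(\psi_u)/2}}{\lambda(u)},\qquad \mathbb E|Q|\le\sum_u\lambda(u)+\beta\,\mu\big(\max_u\psi_u\big).$$

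*Proof (sketch).* The full proof is in App. A.1. Adding one Poisson point can at most double the probability of any output. Moving a word by distance $t$ has no more effect than shifting the heights of its points by $t$. Integrating over heights and applying duality then bounds the derivative of each log-probability along a segment of documents. ∎

Once a set of words has been selected, we need frequencies for them.

**Lemma 3.** For non-empty $T\subseteq X$ and $\beta>0$ there is a $6\beta$-private mechanism with error at most $2\,(c(\mu,T)+|T|/\beta)$. It runs in expected time polynomial in $|X|$, $\beta D$ and $\log(D/\delta)$.

This is an implementation of the exponential mechanism on the documents supported on $T$. The proof is also in App. A.1.

## 5 An optimal mechanism for documents

### 5.1 Candidates and reservations

Suppose we hold a public approximation $\sigma$ to the document, supported in a set $S$. We describe where to look for improvements.

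Write $d_x:=d(x,S)$, and scan $X\setminus S$ in non-increasing order of $d_x$. If an earlier *candidate* $u$ has $d(x,u)\le\eta d_u$, set $p(x):=u$. Otherwise make $x$ a candidate and set $p(x):=x$. The set $U$ of candidates satisfies
$$d(u,v)>\eta\max(d_u,d_v)\quad\text{for distinct }u,v\in U,\tag{2}$$
$$d(x,p(x))\le\eta d_{p(x)}\quad\text{and}\quad d_x\le d_{p(x)}\le2d_x\quad\text{for }x\notin S.\tag{3}$$

For $\gamma>0$ we build a list $F(\gamma)$ by scanning $U$ in the same order, starting with all of $\sigma$ unreserved. If the unreserved mass within distance $d_u/\eta$ of $u$ is at least $\gamma/d_u$, we *reserve* a part $\sigma_u$ of it with mass exactly $\gamma/d_u$, and append $u$ to the list.

The unlisted candidates matter little, for all nearby documents at once.

**Lemma 4.** For every document $\pi$,
$$\sum_{y\notin S,\ p(y)\notin F(\gamma)}\pi(y)\,d_y\ \le\ 2\eta W(\sigma,\pi)+\gamma\,(|F(\gamma)|+|S|).$$

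*Proof.* Consider a pair $(x,y)$ in an optimal coupling of $\sigma$ and $\pi$, with $u=p(y)$ unlisted. If $d(x,u)>d_u/\eta$, then $d(x,y)\ge(1/\eta-\eta)d_u\ge d_y/(2\eta)$. Such pairs contribute at most $2\eta W(\sigma,\pi)$.

Otherwise $d_y\le a_x$, where $a_x$ is the largest $d_u$ among unlisted candidates $u$ with $d(x,u)\le d_u/\eta$ (and $a_x=0$ if there are none). When that candidate was scanned, less than $\gamma/a_x$ was unreserved at $x$. All earlier reservations were made by candidates $v$ with $d_v\ge a_x$. Hence
$$\sigma(x)\,a_x\le\gamma+\sum_{v\in F(\gamma)}\sigma_v(x)\,d_v.$$
Summing over $x\in S$ completes the proof. ∎

### 5.2 Refining an approximation

We use a result of Mettu and Plaxton [18]. Given $\nu$ and $f>0$, one can find in polynomial time a set $S$ minimising $c(\nu,S)+f|S|$ to within a factor of 3.

> **Algorithm 2: Refine$(\mu,\nu,\beta)$**
>
> **Require:** document $\mu$, public approximation $\nu$, and $\beta>0$.
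>
> 1. Find $S$ minimising $c(\nu,S)+|S|/(\eta\beta)$ to within a factor of 3. Move each atom of $\nu$ to a nearest word of $S$, obtaining $\sigma$.
> 2. Add Laplace noise of scale $1/\beta$ to $W(\mu,\sigma)$ and clip to $[0,D]$, obtaining $\hat w$. Set $L:=\lceil\eta\beta\hat w\rceil$.
> 3. Build $U$ and the lists $F(2^{-j}/\beta)$ for $1\le j\le L$. Let $\lambda(u)$ be the largest $4^{-j}$ such that $u$ is among the first $2^jL$ entries of the $j$-th list, or $0$ if there is no such $j$.
> 4. Run Algorithm 1 with $\psi_u:=(2\eta d_u-d(u,\cdot))_+$, obtaining $Q$.
> 5. **Return** the output $\nu'$ of the mechanism of Lem. 3, with $T:=S\cup Q$.

Only steps 2, 4 and 5 consult $\mu$, so Algorithm 2 is $10\beta$-private.

**Lemma 5.** For all documents $\mu,\nu$, all $k\ge1$ and all $\pi\in\mathcal P_k$,
$$\mathbb E\,W(\mu,\nu')\le\tfrac14W(\mu,\nu)+O\big(W(\mu,\pi)+k/\beta+H_k(\pi,\beta)\big).$$

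*Proof (sketch).* The full proof is in App. A.2. We examine the list whose index $j$ is proportional to $\beta W(\mu,\sigma)/k$. If it is short, its members have $\lambda$ large enough for Algorithm 1 to find the ones that matter, and Lem. 4 accounts for the others. If it is long, its reservations can be pooled into a fan at $\pi$, which shows that the present error is already $O(H_k(\pi,\beta))$. ∎

> **Algorithm 3: Document mechanism**
>
> **Require:** document $\mu$ and $\alpha>0$.
>
> 1. Let $\nu_0$ be any fixed document. Let $J$ be the least positive integer with $4^{-J}D\le1/\alpha$.
> 2. For $i=1,\dots,J$, set $\nu_i:=\text{Refine}(\mu,\nu_{i-1},2^{i-J}\alpha/20)$.
> 3. **Return** $\nu_J$.

The privacy parameters of the rounds sum to less than $\alpha$. Each $W$ is a minimum-cost flow, and $L\le\alpha D+1$, so the running time is as stated in Thm. 1.

### 5.3 Utility bounds

Fix $\pi\in\mathcal P_k$ and put $B:=W(\mu,\pi)+k/\alpha+H_k(\pi,\alpha)$. By (1), the additive term of Lem. 5 in round $i$ is $O(2^{J-i}B)$. Therefore
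$$\mathrm{err}(\mu)\le4^{-J}D+\sum_{i=1}^J4^{i-J}\,O(2^{J-i}B)=O\big(W(\mu,\pi)+k/\alpha+H_k(\pi,\alpha)\big).\tag{4}$$
Next we remove the term $k/\alpha$.

**Lemma 6.** There is an absolute constant $C_0\ge1$ with the following property. For every $\pi\in\mathcal P_k$ there is a document $\sigma$, with $\operatorname{supp}\sigma\subseteq\operatorname{supp}\pi$, such that $h:=H_k(\sigma,\alpha)$ satisfies
$$W(\pi,\sigma)\le C_0h,\qquad \mathrm{err}(\mu)\le C_0\,(W(\mu,\pi)+h)\quad\text{for all }\mu.$$

*Proof.* Rescale the metric so that $\alpha=1$. If $D<1$, take $\sigma=\pi$, since then $\mathrm{err}(\mu)\le D\le4h$ by Lem. 2(i).

Otherwise choose a non-empty $S\subseteq\operatorname{supp}\pi$ minimising $c(\pi,S)+|S|$. Move each atom of $\pi$ to a nearest word of $S$, obtaining $\sigma$, and put $w:=W(\pi,\sigma)=c(\pi,S)$. Build $F:=F(1)$ within the vocabulary $\operatorname{supp}\pi$. Then
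$$\begin{aligned}
w&\le c(\pi,S\cup F)+|F| &&\text{“minimality of } S\text{”}\\
&\le4\eta w+2|F|+|S|. &&\text{“Lem. 4 and (3)”}
\end{aligned}$$
Thus $w=O(|F|+|S|)$, and we bound both terms by $O(h)$.

If $F$ is non-empty, the blades $(\{u\},\sigma_u)$ for $u\in F$, with radii $\eta d_u/2$, form a fan at $\sigma$ of weight $\eta/2$. There are at most $k$ of them, so $|F|\le2h/\eta$.

If $|S|\ge2$, deleting $x$ from $S$ increases $c(\pi,S)$ by at most $\sigma(x)r_x$, in the notation of Lem. 2. Minimality gives $\sigma(x)r_x\ge1$, so $|S|\le4h$ by Lem. 2(ii). If $|S|=1$, the same bound follows from Lem. 2(i).

Finally apply (4) to $\sigma\in\mathcal P_{|S|}$. ∎

**Proof of Thm. 1.** Only (a)–(c) remain. Choose $\pi\in\mathcal P_k$ with $W(\mu,\pi)=q_k(\mu)$, and take $\sigma,h$ from Lem. 6. Fix an $\alpha$-fan at $\sigma$ with $m\le k$ blades and $h/2\le m\theta\le h$.

(a) Suppose $R:=\mathrm{err}(\mu)>2C_0q_k(\mu)$. Then $q_k(\mu)<R/2$ and $R\le2C_0h$. Apply Lem. 1 to the fan, with $\omega=\pi$ and
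$$s:=\frac{R}{8C_0(C_0+A)h}\le\frac1{4A}.$$
The resulting documents belong to $\mathcal P_{2k}$. They lie within $s(C_0+A)h\le R/2$ of $\pi$, and hence within $R$ of $\mu$. They force error at least $sh/14=\Omega(R)$.

(b) Keep $m':=\min(m,\lfloor k/2\rfloor)\ge m/3$ blades. Concentrate each retained $\pi_i$ at one point of its support, and add mass at one of these points to bring the total to 1. This gives a fan of weight $\theta$ at a document $\omega\in\mathcal P_{m'}$. Lem. 1 with this $\omega$ and $s=1/(4A)$ yields a class contained in $\mathcal P_k$. Hence $\mathrm{Opt}(\mathcal P_k)=\Omega(m\theta)=\Omega(h)$.

(c) Some blade has at most $|X|/m$ words. By (F4),
$$\alpha m\theta\le m\ln(1+|X|/m)\le k\ln(1+|X|/k).$$
For the other bound we may assume $\theta>1/\alpha$. Fix $x\in\operatorname{supp}\pi_1$. Every $v\in G_1$ has $1/\alpha<\rho_v\le d(x,v)\le D$. Those with $d(x,v)\in[r,2r)$ are pairwise at least $2r/A$ apart, so there are at most $2^{O(n)}$ of them. Thus $|G_1|\le2^{O(n)}(1+\log_2(\alpha D))$, and (F4) completes the proof. ∎

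## 6 Text document privacy

We return to author obfuscation. Suppose that the documents two authors would write can be coupled to lie always within distance $\tau$. An adversary who starts with equal odds and sees the output of Algorithm 3 identifies the author with probability at most $1/(1+e^{-\alpha\tau})$. This holds for any stylometric method and any document lengths.

At the same time, the largest change in any 1-Lipschitz topic score has expectation at most $\mathrm{err}(\mu)$. For a document well summarised by $k$ topics, Thm. 1(c) replaces the displacement $nN/\alpha$ of word-level Laplace noise by $O(q_k(\mu)+k\ln|X|/\alpha)$. The output frequencies can be rounded to a bag as post-processing.

Our proofs also express the optimal trade-off in terms of the vocabulary.

**Corollary 1.** Let $R_k$ be the least radius for which $k$ balls cover $X$. Then
$$\mathrm{Opt}(\mathcal P_k)\asymp\sup_\pi H_k(\pi,\alpha)\quad(k\ge2),\qquad \mathrm{Opt}(\mathcal P)\asymp\min_{k\ge1}\Big(R_k+\frac{k-1}\alpha\Big).$$

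*Proof.* The first formula follows from Lem. 6 and the argument for Thm. 1(b), which applies to a fan at any document.

For the upper bound in the second, use a constant output if $k=1$ and Lem. 3 otherwise. For the lower bound, take the least $k$ with $R_k<k/\alpha$. If $k=1$, apply Lem. 2(i) and Lem. 1. Otherwise $R_{k-1}\ge(k-1)/\alpha$, so repeatedly choosing a farthest word produces $k$ words pairwise at least $(k-1)/\alpha$ apart. Their uniform distribution satisfies Lem. 2(ii) with $\tau=1/(2\alpha)$. By Lem. 1 we get $\mathrm{Opt}(\mathcal P)=\Omega(k/\alpha)$, whereas $R_k+(k-1)/\alpha\le2k/\alpha$. ∎

The iterated logarithm in Thm. 1(c) is necessary. It is the price of not knowing the scale at which a topic lies.

**Corollary 2.** Fix $n\ge1$ and $k\ge2$. For all sufficiently large $\alpha$, some vocabulary in the Euclidean unit ball of $\mathbb R^n$ has $\mathrm{Opt}(\mathcal P_k)\asymp k(n+\ln\ln\alpha)/\alpha$.

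*Proof.* Fix $k$ centres in the ball of radius $1/2$, pairwise at least $4r$ apart for some $r>0$. Around each take the spheres of radius $2^{-l}r$, for integers $0\le l\le\frac12\log_2\alpha$. On each sphere place $2^{\Theta(n)}$ words, pairwise at least half its radius apart. The vocabulary consists of these words and the centres.

Let $G_i$ be the words around centre $i$, let $\pi_i$ be mass $1/k$ at that centre, and let $\rho_v$ be a quarter of the radius of $v$'s sphere. Take $\theta=\ln(1+|G_1|)/\alpha$. Conditions (F1), (F2) and (F4) hold. So does (F3) for large $\alpha$, because $\rho_v\ge r/(4\sqrt\alpha)$. Apply Cor. 1 and Thm. 1(c). ∎

## 7 Related work

*Generalised differential privacy for text.* Privacy relative to a metric is due to Chatzikokolakis et al. [4]. Following [9], word-level mechanisms were developed by Feyisetan et al. [10] and many others. Their degradation with document length was pointed out by Mattern et al. [16], and Prop. 1 is a simple formal version of that criticism. Imola et al. [13] study Earth Mover's privacy for linear queries and shuffled item-wise releases, allowing an additive failure probability. They handle unequal lengths by resampling, under a relaxed definition. We borrow the resampling idea in Lem. 3.

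*Optimal metric privacy.* The closest work is [3]. It characterises worst-case accuracy on convex spaces by an "entropic scale", using the exponential mechanism on a net, and obtains the rate $\alpha^{-1/(n+1)}$ for distributions on $[0,1]^n$. The second formula of Cor. 1 is the counterpart of that rate for an arbitrary vocabulary. Thm. 1 adds local optimality, adaptation to the number of topics and polynomial running time. Lem. 1 is a packing argument [12] arranged in the manner of Assouad's lemma (see [1]).

*Wasserstein accuracy under standard differential privacy.* Feldman et al. [8] obtain instance-optimal density estimation up to polylogarithmic factors, with a different notion of neighbourhood. Geometry-adaptive synthetic data is studied in [6, 19]. Standard privacy charges the same amount for replacing a record however slightly it moves, so it does not imply Def. 2 at a comparable level. Epasto et al. [7] study clustering when one point may move a fixed distance.

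*Private selection and refinement.* Algorithm 1 builds on Ghazi et al. [11], who combine one-sided threshold tests with subsampling to obtain pure differential privacy. The height coordinate and the duality argument are what make the privacy loss proportional to the distance moved. Greedy selection of disjoint balls goes back to [18]. Repeatedly improving a private estimate is a familiar strategy, for example in mean estimation [2] and, with clustering steps, in synthetic data generation [5].

## 8 Conclusions

We have determined, up to an absolute constant, the accuracy attainable under Earth Mover's privacy on every finite vocabulary. One polynomial-time mechanism attains it locally and for every number of topics.

Two limitations remain. Our constants are very large and we have made no experiments, so a practical version needs further work. Also, our lower bounds concern mechanisms that accept documents of all lengths. A mechanism built for one short, publicly known length may do better on some vocabularies, and finding an efficient optimal mechanism for that setting is open.

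## Appendix A

### A.1 Proofs omitted from §4

**Proof of Thm. 2.** Put $I(x,h):=\{u:\psi_u(x)>h\}$ for $h>0$.

*A shifting inequality.* Let $\Phi$ be an increasing or decreasing function on subsets of $U$, with values in an interval of length $\Delta$. Then
$$\int_0^\infty|\Phi(I(x,h))-\Phi(I(x',h))|\,dh\le\Delta\,d(x,x').\tag{5}$$
To see this, put $t=d(x,x')$ and $M(h)=I(x,h)\cup I(x',h)$. The $\psi_u$ are 1-Lipschitz, so both $I(x,h)$ and $I(x',h)$ lie between $M(h+t)$ and $M(h)$. The integrand is thus at most $|\Phi(M(h))-\Phi(M(h+t))|$. Since $h\mapsto\Phi(M(h))$ is monotone and eventually constant, this integrates to at most $\Delta t$.

*The probability of an output.* For non-empty $I\subseteq U$, let $Y_I$ count the Poisson points with $I(x,h)=I$. These are independent Poisson variables with means $\beta\mu(l_I)$, where $l_I(x)$ is the length of $\{h>0:I(x,h)=I\}$. Also $Z_u=\sum_{I\ni u}Y_I$.

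Fix a set $Q$ whose functions $\psi_u$ have disjoint supports; no other set is ever output. Let $Q'$ consist of those $u\notin Q$ for which $\operatorname{supp}\psi_u$ avoids the supports belonging to earlier members of $Q$. The output is $Q$ exactly when all of $Q$ pass and all of $Q'$ fail. Given $Y=y$, this has probability $G(y)=a(y)b(y)$, where
$$a(y)=\prod_{u\in Q}\min(1,\lambda(u)2^{z_u}),\qquad b(y)=\prod_{u\in Q'}\big(1-\min(1,\lambda(u)2^{z_u})\big)$$
and $z_u=\sum_{I\ni u}y_I$. Write $y+I$ for $y$ with coordinate $I$ increased by one, and put $y+\emptyset=y$. Define
$$f_y(x):=\int_0^\infty\big[G(y+I(x,h))-G(y)\big]\,dh.$$

The function $I\mapsto b(y+I)$ is decreasing, with values in $[0,b(y)]$. Each $I(x,h)$ contains at most one member of $Q$. On these sets, therefore, $a(y+I)$ agrees with the increasing function $\min(a(y+I),2a(y))$, whose values lie in $[a(y),2a(y)]$. Applying (5) to each factor gives
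$$|f_y(x)-f_y(x')|\le\big(b(y)\,a(y)+2a(y)\,b(y)\big)\,d(x,x')=3G(y)\,d(x,x').$$

*Privacy.* Let $P(t)=\mathbb E\,G(Y)$ be the probability of output $Q$ on input $(1-t)\mu+t\mu'$. Differentiating the Poisson series shows that the derivative of $\mathbb E\,G(Y)$ with respect to the mean of $Y_I$ is $\mathbb E[G(Y+I)-G(Y)]$. Hence
$$\begin{aligned}
|P'(t)|&=\beta\,\big|\mathbb E[\mu'(f_Y)-\mu(f_Y)]\big| &&\text{“chain rule”}\\
&\le3\beta\,W(\mu,\mu')\,P(t). &&\text{“duality”}
\end{aligned}$$
Grönwall's inequality gives $P(1)\le e^{3\beta W(\mu,\mu')}P(0)$.

*Utility.* If $u$ fails then $2^{-Z_u}>\lambda(u)$. Since $\mathbb E\,2^{-Z_u}=e^{-\beta\mu(\psi_u)/2}$, Markov's inequality gives the first bound.

The expected number of members of $Q$ with $Z_u=0$ is at most $\sum_u\lambda(u)$. Each other member has a Poisson point below its graph, and these points are distinct because the supports are disjoint. The expected number of points below $\max_u\psi_u$ is $\beta\mu(\max_u\psi_u)$. ∎

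**Proof of Lem. 3.** If $|T|=1$, output the word in $T$. Otherwise put $N:=\lceil|X|(\beta D)^2+5\beta D\rceil$, and let $b$ be the empirical distribution of $N$ independent samples from $\mu$. We sample approximately from the density proportional to $e^{-\beta W(b,\nu)}$ on the simplex of documents $\nu$ supported on $T$ [17].

For this we use [15, Thm. 2.1]. It takes a convex Lipschitz function $f$ on a polytope, and returns a sample whose density is everywhere within a factor $e^{\pm\tau}$ of the density proportional to $e^{-f}$. Its expected number of operations and evaluations of $f$ is polynomial in the dimension, the number of facets, the Lipschitz constant times the outer radius, and the logarithms of $1/\tau$ and of the ratio of outer to inner radius. We take $\tau:=\beta\delta/(2N)\le1/10$, which gives the stated running time.

*Privacy.* Distinct bags of size $N$ satisfy $W(b,b')\ge\delta/N$. Their output probabilities therefore differ by a factor of at most $e^{2\beta W(b,b')+2\tau}\le e^{3\beta W(b,b')}$.

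Fix an output event and all samples but one. Let $\chi(x)$ be the probability of the event when the remaining sample is $x$. Then $\chi(x)\le e^{3\beta d(x,x')/N}\chi(x')$. As $N\ge5\beta D$, we have $\max\chi\le2\min\chi$, so $\chi$ has Lipschitz constant at most $(6\beta/N)\min\chi$. By duality,
$$\mu(\chi)\le\big(1+6\beta W(\mu,\mu')/N\big)\,\mu'(\chi).$$
Changing the law of the $N$ samples one at a time gives $6\beta$-privacy.

*Utility.* We recall an argument from [14]. The function $f(\nu)=W(b,\nu)-c(b,T)$ is convex on the simplex, with minimum $0$. Put $V(\beta)=\int e^{-\beta f}$. Shrinking the simplex about a minimiser by a factor $s\le1$ gives $V(\beta)\ge s^{|T|-1}V(s\beta)$. So $\beta^{|T|-1}V(\beta)$ is non-decreasing. Differentiating its logarithm shows that $\mathbb Ef\le(|T|-1)/\beta$ under the exact density.

Finally, $\mathbb E\,c(b,T)=c(\mu,T)$ and $\mathbb E\,W(\mu,b)\le\frac D2\sqrt{|X|/N}\le\frac1{2\beta}$. The error is therefore at most
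$$\frac1{2\beta}+e^\tau\Big(c(\mu,T)+\frac{|T|-1}\beta\Big)\le2\Big(c(\mu,T)+\frac{|T|}\beta\Big).\qquad∎$$

### A.2 Proofs omitted from §5

**Proof of Lem. 5.** Rescale the metric so that $\beta=1$. Put
$$w_0:=W(\mu,\nu),\quad w:=W(\mu,\sigma),\quad q:=W(\mu,\pi),\quad H:=H_k(\pi,1).$$
Comparing $S$ with $\operatorname{supp}\pi$ in step 1 gives $c(\nu,S)+|S|/\eta\le3(w_0+q+k/\eta)$. Hence
$$w\le4w_0+O(q+k),\qquad|S|\le3\eta w_0+O(q+k).\tag{6}$$
We have $\sum_u\lambda(u)\le\sum_{j\ge1}4^{-j}2^jL=L$ and $\mathbb EL\le\eta w+2$. The triangle inequality gives $\psi_u(x)\le2\eta d_x$, and $c(\mu,S)\le w$. So by Thm. 2,
$$\mathbb E|T|\le|S|+3\eta w+2.\tag{7}$$
We shall prove that
$$\mathbb E\,c(\mu,T)\le42\eta w+|S|+O(q+k+H).\tag{8}$$
Together with Lem. 3, inequalities (6)–(8) give $\mathbb E\,W(\mu,\nu')\le372\eta w_0+O(q+k+H)$, which proves the lemma.

Since $c(\mu,T)\le w$ always, (8) is immediate if $w<q$ or $w<k/\eta^3$. So assume that $q\le w$ and that $j:=\lfloor\eta^3w/k\rfloor\ge1$. Then $W(\sigma,\pi)\le2w$. Put
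$$g:=2^j,\qquad\kappa:=\eta w/2,\qquad F:=F(1/g).$$
None of these quantities depends on the randomness of the round.

**Case 1: $|F|\le g\kappa$.** The event $\hat w<w/2$ has probability at most $e^{-w/2}$, so it contributes at most $we^{-w/2}\le1$ to (8). Condition on a value $\hat w\ge w/2$. Then $L\ge\kappa\ge j$, and so $\lambda(u)\ge4^{-j}$ for every $u\in F$.

For $u\in F$ put $X_u:=\{y\notin S:p(y)=u\}$ and $t_u:=\pi(X_u)\,d_u$. Let $q_u$ be the cost of the part of an optimal coupling of $\mu$ and $\pi$ that ends in $X_u$. At most $k$ of the $t_u$ are non-zero, and
$$\sum_ut_u\le2c(\pi,S)\le4w,\qquad\sum_uq_u\le q.$$
By (3) we have $\psi_u\ge\eta d_u$ on $X_u$. As $\psi_u$ is non-negative and 1-Lipschitz, it follows that $\mu(\psi_u)\ge\eta t_u-q_u$.

If $t_u\ge\max(2q_u,12j)/\eta$, then Thm. 2 gives
$$t_u\Pr(u\text{ fails})\le t_u\,4^je^{-\eta t_u/4}\le t_u\,e^{-\eta t_u/8}\le3/\eta.$$
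For the other $u$ we bound the probability by 1. Altogether,
$$\sum_{u\in F}t_u\Pr(u\text{ fails})\le\frac{2q+15jk}\eta\le\frac{2q}\eta+\eta w.\tag{9}$$

If $u$ passes, then some $v\in Q$, possibly $u$ itself, satisfies
$$d(u,v)<2\eta(d_u+d_v)\le4\eta d_u+2\eta\,d(u,v).$$
Hence $d(u,v)\le8\eta d_u$, and every word of $X_u$ is within $9\eta d_u$ of $T$. If $u$ fails, every word of $X_u$ is still within $d_u$ of $T$. Using Lem. 4 for the remaining words, we obtain
$$\mathbb E\,c(\pi,T)\le\underbrace{4\eta w+\kappa+|S|}_{\text{Lem. 4}}+\underbrace{36\eta w}_{\text{passes}}+\underbrace{2q/\eta+\eta w}_{(9)}.$$
Since $c(\mu,T)\le q+c(\pi,T)$, this proves (8).

**Case 2: $|F|>g\kappa$.** We build a fan at $\pi$ which shows that $w=O(H)$.

Carry the reservations $\sigma_u$, for $u\in F$, proportionally along an optimal coupling of $\sigma$ and $\pi$. Their images sum to at most $\pi$, and their transport costs sum to at most $2w=4\kappa/\eta$. Put $\rho_u:=\eta d_u/2$. Call $u$ *good* if its transport cost is at most $8/(\eta g)$ and every atom of $\pi$ is at distance at least $\rho_u$ from $u$.

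The first condition excludes at most $g\kappa/2$ members of $F$. The second excludes at most $k$, because by (2) the open balls of radii $\rho_u$ are disjoint. Put $\ell:=gj$. Since $k\le\ell k\le2\eta^2g\kappa$, the number of good candidates is at least $g\kappa/2-k\ge4\ell k$.

Let $u$ be good. Its reservation has mass $1/(gd_u)$ and lies within $d_u/\eta$ of $u$. By Markov's inequality, at most half of it travels further than $16d_u/\eta$. So its image contains a measure $\zeta_u$ of mass at least $1/(2gd_u)$, supported within $17d_u/\eta$ of $u$. Label $u$ with any point of $\operatorname{supp}\zeta_u$, which is an atom of $\pi$.

There are at most $k$ labels. Divide the good candidates of each label into groups of size $2\ell$. Fewer than $2\ell k$ are left over, so we can choose $k$ groups. In the $i$-th group, let $G_i$ consist of the $\ell$ members with the largest $d_u$, and let $\pi_i$ be the sum of $\zeta_u$ over the other $\ell$ members. Then $\sum_i\pi_i\le\pi$. We check Def. 3 with $\theta:=\eta j/4$.

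- (F1) follows from (2).
- For (F2), let $v\in G_i$ and $x\in\operatorname{supp}\zeta_u$, where $u$ is in the other half of the group. Goodness of $v$ gives $d(x,v)\ge\rho_v$. If $o$ is the common label, then $d_u\le d_v$ gives
$$d(x,v)\le d(x,u)+d(u,o)+d(o,v)\le51d_v/\eta\le A\rho_v.$$
- For (F3), we have $|\pi_i|\rho_v\ge\dfrac{\ell}{2gd_v}\cdot\dfrac{\eta d_v}2=\theta$.
- For (F4), we have $\theta\le j\ln2\le\ln(1+\ell)$.

Thus $H\ge k\eta j/4\ge\eta^4w/8$. Since $c(\mu,T)\le w$, inequality (8) follows. ∎
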